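# The Exact Price of Unknown Base Rate Neglect in Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two experts forecast a binary state from conditionally independent signals, and each gives the prior only a weight $\lambda\in[0,1]$. Kong, Wang and Wang (2024) ask for one aggregator that works for every $\lambda$. They measure it by its overall regret, the largest excess of its worst-case regret over that of the best aggregator for the true $\lambda$. Their aggregator has a numerically estimated guarantee of $0.013$.

We solve this minimax problem. The optimal overall regret equals an explicit finite-dimensional supremum $\rho$, and $0.00845<\rho\le0.0086$. The lower bound uses only two information structures at a time. An optimal aggregator multiplies the reported odds and then makes the smallest correction needed to protect against Bayesian experts. It remains optimal, with the same value, when the two experts have different unknown degrees.

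## 1 Introduction

Omar wants to buy a house. Two surveyors inspect it separately, and each puts the chance of a foundation fault at $5/14$, about 36%. What should he believe?

Perhaps one house in seven is faulty, the surveyors are Bayesian, and each noticed a warning sign. Then the right answer is 65%. Or perhaps 8.7% of houses are faulty, neither surveyor learned anything, and both gave the base rate a quarter of its proper weight. Then the right answer is 8.7%. The reports are identical in the two cases. We show that confusions of this kind account for the entire cost of not knowing how much experts neglect the base rate.

**The Overall Regret.** Let $R_\lambda(f)$ be the worst-case regret of an aggregator $f$ when the experts' prior consideration degree is $\lambda$. Kong, Wang and Wang [9] introduce the criterion
$$R(f)=\sup_{\lambda\in[0,1]}\{R_\lambda(f)-V(\lambda)\},\qquad V(\lambda)=\inf_{f'}R_\lambda(f').$$
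They prove a lower bound $V\ge lb$, recalled in Section 2. We determine $\inf_fR(f)$.

### 1.1 Summary of Results

**The Optimal Overall Regret.** Write $o(t)=t/(1-t)$ and $v=lb(1)=(5\sqrt5-11)/8=0.0225424\ldots$. Define
$$\rho=\sup\ \min_{y\in[0,1]}\ \max\Big\{\frac{\mu}{p}(p-y)^2-v,\ \ \frac{\nu}{q}(q-y)^2-lb(\lambda)\Big\},\tag{1}$$
where the supremum is over
$$0\le\lambda\le\tfrac12,\qquad 0<\mu\le p<1,\qquad 0<\nu\le q<1,\qquad o(p)\,o(\mu)=o(q)\,o(\nu)^{2\lambda-1}.$$
Our main result (Theorems 2 and 3) is
$$\min_fR(f)=\rho,\qquad 0.00845<\rho\le0.0086 .$$
Thus the guarantee $0.013$ can be lowered by about a third, and no further. Omar's example alone gives the bound $0.00845$.

**The Guarded Product Aggregators.** The minimum is attained in an explicit one-parameter family. This family also gives the exact trade-off between regret at $\lambda=1$ and regret at $\lambda=1/2$ (Theorem 1).

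**Different Degrees Cost Nothing More.** The conclusion of [9] asks about experts with different degrees. For two experts, the optimal overall regret is still $\rho$ (Corollary 1).

The proofs use finitely many evaluations of elementary functions, whose arguments we list. They do not rely on a numerical search over information structures.

### 1.2 Related Work

**Robust Aggregation.** Arieli, Babichenko and Smorodinsky [1] introduce the framework and prove $V(1)\ge v$. Guo et al. [6] reach a numerical regret of $0.0226$ for Bayesian experts. Chen, Peng and Tang [4] reach $0.022599$, also numerically, with a rule that depends only on the product of the odds, as ours does. Our lower bound adapts the one-sided signal structures of [1, 9]. Our upper bounds use the easy direction of concavification [8].

**Base Rate Neglect.** The model comes from Grether [5] and Benjamin, Bodoh-Creed and Rabin [2]. The closest work is [9]. We know of no later improvement on its overall regret, and of no earlier positive lower bound for that criterion.

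**Adaptation in Statistics.** Changing a preferred rule just enough to cap its worst-case risk is an idea of Hodges and Lehmann [7]. Two-point bounds on the cost of adaptation appear in Brown and Low [3]. The main work here is to show that such a bound is exact.

## 2 Problem Statement

The state $\omega\in\{0,1\}$ has prior $\mu=\Pr[\omega=1]\in(0,1)$. Two experts observe discrete signals that are independent given $\omega$. Expert $i$ reports $x_i$, where
$$o(x_i)=o(\mu)^\lambda\,\frac{\Pr[s_i\mid\omega=1]}{\Pr[s_i\mid\omega=0]}.$$
We use the coordinates
$$u=\frac1{o(x_1)o(x_2)},\qquad x=\frac1{1+u},\qquad T=\frac{1-\mu}{\mu},\qquad k=1-2\lambda,\qquad A=T^k .$$
We call $x$ the *product forecast*. By Bayes' rule, the posterior given both signals is
$$q=\frac1{1+Au}.$$
It equals the prior at $u_0=T/A$. The profiles $(0,1)$ and $(1,0)$ never occur.

### 2.1 Aggregator Evaluation

An aggregator is a map $f:[0,1]^2\to[0,1]$. Its relative square loss on a structure is $\mathbb E(f-q)^2$, and $R_\lambda(f)$ is the supremum of this loss over all structures. Theorem 2 of [9] and its proof give
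$$V(\lambda)\ge lb(\lambda)=\sup_{T\ge1}\frac{\varphi(T^k)}{1+T},\qquad \varphi(A)=\frac{(A-1)^2}{4(A+1)}.\tag{2}$$
In particular, $\mu\varphi(A)\le lb(\lambda)$ whenever $\mu\le1/2$. For $\lambda=1$ the supremum is attained at $T=2+\sqrt5$.

**Claim 1 (Affine Certificates).** *Let $f=G(x)$ with $G(0)=0$ and $G(1)=1$, and fix $\lambda,\mu$. Suppose that $(G-q)^2/q\le\ell(u)=a+bu$ for all $u>0$, where $a,b\ge0$. Then $f$ has relative loss at most $\mu\,\ell(u_0)$ on every structure with prior $\mu$.*

*Proof.* We have $(G-q)^2\le aq+b(1-q)/A$ and $\mathbb Eq=\mu$. ∎

**Claim 2 (The Product Forecast).** *The function $K(u)=(x-q)^2/q$ satisfies*
$$K(u)\le\varphi(A)\frac{A+u}{A+1}\quad(A>0),\qquad K(u)\le\bar K:=\varphi(A)\Big(1+\frac1{(A+1)^2}\Big)\quad(A\ge1).$$

*Proof.* We have $K=(A-1)^2u^2/[(1+u)^2(1+Au)]$. The first bound follows from $(1+u)^2\ge4u$ and $(1+Au)(A+u)\ge u(A+1)^2$. It implies the second for $u\le1$. For $u>1$, put $y=\frac{u-1}{u+1}$ and $c=\frac{A-1}{A+1}$. Then
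$$K=\varphi(A)(1-y^2)\frac{1+y}{1+cy}\le\varphi(A)\big(1+(1-c)y-y^2\big)\le\bar K.\qquad∎$$

**Alarm Structures.** Let $0<\nu\le q<1$. In the *alarm structure* $(\nu,q)$ the prior is $\nu$. Each expert sees an alarm surely in state 1, and with probability $\sqrt{o(\nu)/o(q)}$ in state 0. Two alarms occur with probability $\nu/q$. In that event the posterior is $q$, the two reports are equal, and $1/u=o(q)o(\nu)^{2\lambda-1}$.

## 3 Warm Up: the Guarded Product Aggregator

Suppose we require $R_1(f)\le B$. At $\lambda=1$, the alarm structure $(\mu,p)$ forces $f\ge p-\sqrt{Bp/\mu}$ on its two-alarm profile, where $1/\mu=1+u\,o(p)$. This suggests the *guard*
$$L_B(u)=\max_{0\le p<1}\Big\{p-\sqrt{B\Big(p+\frac{up^2}{1-p}\Big)}\Big\}.\tag{3}$$
The *guarded product aggregator* is $f_B=G_B(x)$, where $G_B(0)=0$ and
$$G_B(x)=\max\{x,L_B(u)\}\quad(0<x\le\tfrac12),\qquad G_B(x)=1-G_B(1-x)\quad(x>\tfrac12).$$
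The next two lemmas are proved in Appendices A and B.

**Lemma 1 (The Guard Suffices).** *For $B\ge v$ we have $G_B(1/2)=1/2$, $R_1(f_B)\le B$, and*
$$0\le G_B(x)-x\le 0.000617\,B^{-2}\,x(1-x)^4\qquad(x\le\tfrac12).\tag{4}$$

By symmetry, it therefore suffices to analyze $f_B$ for priors $\mu\le1/2$. If $B\ge0.031$, the coefficient in (4) is below $0.65$, and $|G_B(x)-x|<0.054$ everywhere.

**Lemma 2 (The Guard Curve).** *Wherever $g=L_B(u)>0$, the maximizer $p$ in (3) is unique and its prior satisfies $\mu<p$. Both $p$ and $g$ are smooth and decreasing in $u$. With $e=p-g$ and $s=-uL_B'(u)$,*
$$e=\frac{p(1-p)+\sqrt{p^2(1-p)^2+Bp(2-p)}}{2-p},\quad u=\frac{e(1-p)^2(p+g)}{Bp^2},\quad s=\frac{(1-p)(p+g)}2.\tag{5}$$

**Theorem 1 (An Exact Trade-off).** *Let $B\ge v$. Among aggregators with $R_1(f)\le B$, the least value of $R_{1/2}(f)$ is $\max_x(G_B(x)-x)^2$, and $f_B$ attains it.*

*Proof.* At $\lambda=1/2$ the posterior is $x$, so Lemma 1 gives the upper bound. Conversely, let $x\le1/2$ and $G_B(x)>x$. By Lemma 2, the maximizer in (3) defines an alarm structure. It forces $f\ge G_B(x)$ at the profile of equal reports with product forecast $x$. Uninformed experts with prior $x$ and $\lambda=1/2$ always submit this profile. ∎

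For example, take $B=v$, $u=4.1$ and $p=0.66$. Every minimax aggregator for Bayesian experts then has regret above $0.0097$ at $\lambda=1/2$, where zero regret is possible.

## 4 Lower Bound Analysis of the Overall Regret

**Theorem 2 (Lower Bound).** *Every aggregator satisfies $R(f)\ge\rho>0.031-v>0.00845$.*

Since $R(f)$ subtracts $V(\lambda)$, the proof needs upper bounds on $V$.

*Proof.* We use the following lemma, proved in Appendix A.

**Lemma 3 (The Benchmark).** *$V(\lambda)=lb(\lambda)$ for $\lambda\le1/2$ and for $\lambda=1$.*

Take an admissible tuple in (1). The alarm structure $(\mu,p)$ at degree 1 and the alarm structure $(\nu,q)$ at degree $\lambda$ have the same two-alarm profile. If $f$ outputs $y$ there, then $R_1(f)\ge\frac\mu p(p-y)^2$ and $R_\lambda(f)\ge\frac\nu q(q-y)^2$. Lemma 3 now gives $R(f)\ge\rho$.

Omar's example is the tuple
$$\lambda=\tfrac14,\qquad \mu=\tfrac17,\qquad p=\tfrac{50}{77},\qquad \nu=q=\tfrac{625}{7186}.$$
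The elasticity $d\ln\varphi/d\ln A=A(A+3)/(A^2-1)$ decreases for $A>1$. Hence $\varphi(A)\le\varphi(4)(A/4)^{28/15}$ for $A\ge1$. We also have
$$\max_{T>0}\frac{T^\eta}{1+T}=\eta^\eta(1-\eta)^{1-\eta}\qquad(0<\eta<1).\tag{6}$$
With $\eta=14/15$, these give $lb(1/4)<0.02649$.

If $y\le0.27395$, then $\frac\mu p(p-y)^2>0.031003$. If $y\ge0.27395$, then $(q-y)^2-lb(1/4)>0.00846$. In both cases the maximum in (1) exceeds $0.031-v=0.0084575\ldots$. ∎

## 5 An Optimal Aggregator for Unknown Degree

**Theorem 3 (Matching Upper Bound).** *We have $\rho\le0.0086$ and $R(f_{v+\rho})=\rho$.*

The definition of $\rho$ controls the guard on alarm structures. A general structure also has posteriors strictly between zero and its prior. We handle these with a tangent line in Claim 1.

*Proof.* Let $B=v+\varepsilon\in[0.031,0.03115]$, so that $\varepsilon>0.00845$. The lemmas below are proved in Section 6 and the appendices. The first covers half of the degrees.

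**Lemma 4 (Mild Neglect).** *For $\lambda\ge1/2$, $R_\lambda(f_B)\le lb(\lambda)+\varepsilon$.*

Now fix $\lambda<1/2$ and $\mu\le1/2$, so that $A\ge1$. Put
$$\beta=\frac{lb(\lambda)+\varepsilon}{\mu},\qquad H_B(u)=\frac{(L_B(u)-q)_+^2}{q}\quad(u\ge1).$$
Note that $H_B$ is nonincreasing in $B$. For $u\ge1$ we have $q\le x\le G_B$. For $u<1$ we have $x-0.054<G_B\le x$. Considering $G_B\ge q$ and $G_B<q$ separately gives
$$\frac{(G_B-q)^2}{q}\le\begin{cases}\max\{K,H_B\},&u\ge1,\\ \max\{K,0.007\},&u<1.\end{cases}\tag{7}$$
Since $\mu\le1/(1+A)$,
$$\mu\bar K\le lb(\lambda)+\frac{(A-1)^2}{4(A+1)^4}\le lb(\lambda)+\frac1{256}.$$
So $\beta\ge\max\{\bar K,0.007\}$. If also $H_B\le\beta$ everywhere, Claim 1 with $\ell\equiv\beta$ bounds the relative loss by $lb(\lambda)+\varepsilon$.

**Lemma 5 (A Single Peak).** *The function $H_B$ is nondecreasing up to a point $u^*$ and nonincreasing after it. If $A\le17$, then $u^*>8/3$.*

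Write $D_B(A)=H_B(u^*)$ for the peak value.

**Lemma 6 (Numerical Bounds).** *For $\lambda\le1/2$ and $\mu\le1/2$:*

1. *$\mu D_{0.03114}(A)\le lb(\lambda)+0.0086$.*
2. *$\mu D_{0.031}(A)\le lb(\lambda)+0.00845$ if $\lambda\notin(0.13,0.30)$ or $A\le2.24$.*
3. *$\mu H_{0.031}(8/3)\le lb(\lambda)+0.00845$ if $\lambda\in[0.13,0.30]$.*

First take $\varepsilon=0.0086$, for which $B>0.03114$. Part 1, Lemma 4 and (2) give $R(f_B)\le0.0086$. By Theorem 2, $\rho\le0.0086$ and $v+\rho\in[0.031,0.03115]$.

Now take $\varepsilon=\rho$. It remains to treat the case in which the set $W=\{u\ge1:H_B(u)>\beta\}$ is nonempty. By part 2, we then have $0.13<\lambda<0.30$ and $A>2.24$.

*Every $u\in W$ exceeds $u_0$.* Otherwise $q\ge\mu$. Let $p$ be the maximizer in (3), and let $\mu'$ be its prior. The pairs $(\mu',p)$ and $(\mu,q)$ are admissible in (1). So some $y$ satisfies $(p-y)^2\le Bp/\mu'$ and $(y-q)^2\le\beta q$. The first inequality gives $y\ge L_B(u)$. The second then gives $H_B(u)\le\beta$, a contradiction.

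*Every $u\in W$ exceeds $8/3$.* Otherwise $A^{2\lambda/(1-2\lambda)}=u_0<8/3$, so $A<(8/3)^{37/13}<17$. Lemma 5 and part 3 give $H_B(u)\le H_B(8/3)\le\beta$, again a contradiction.

Thus $u_1=\inf W$ satisfies $\max\{u_0,8/3\}\le u_1<u^*$ and $H_B(u_1)=\beta$.

**Lemma 7 (Tangents Are Certificates).** *Let $A\ge2.24$ and $8/3\le u_1\le u^*$. The tangent $\ell$ to $H_B$ at $u_1$ is nondecreasing. It satisfies $\ell\ge H_B$ on $[1,\infty)$ and $\ell\ge\max\{K,0.007\}$ on $[0,\infty)$.*

By (7) and Claim 1, the relative loss is at most
$$\mu\ell(u_0)\le\mu\ell(u_1)=lb(\lambda)+\rho.$$
Hence $R(f_{v+\rho})\le\rho$, and Theorem 2 gives equality. ∎

**Corollary 1 (Different Degrees).** *Let the experts have degrees $\lambda_1,\lambda_2\in[0,1]$, and take the supremum in the overall regret over all such pairs. The minimum is still $\rho$, attained by $f_{v+\rho}$.*

*Proof.* Equal degrees give the lower bound. For the upper bound, put $\lambda=(\lambda_1+\lambda_2)/2$. Our loss bounds use only $q=1/(1+Au)$ and $\mathbb Eq=\mu$, and both still hold.

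It remains to check that the benchmark is at least $lb(\lambda)$. Take prior $1/(1+T)$ with $T\ge1$. Give expert $i$ an alarm surely in state 1, and with probability $T^{-\lambda_i}$ in state 0. In this structure and in its mirror image, two alarms produce the reports $(1/2,1/2)$. Any answer loses at least $\varphi(T^k)/(1+T)$ in one of the two. ∎

## 6 Numerical Certificates

This section proves Lemma 6. Convexity reduces it to fifteen values of $\lambda$.

**Convexity in the Degree.** Let $F(A)=(0.3052-q)^2/q$ with $q=3/(3+8A)$. Appendix B shows that $L_{0.031}(8/3)<0.3052$, so $H_{0.031}(8/3)\le F(A)$. Define
$$M_B(\lambda)=\sup_{T\ge1}\frac{D_B(T^k)}{1+T},\qquad N(\lambda)=\sup_{T\ge1}\frac{F(T^k)}{1+T}.$$
For fixed $g$ and $u$, we have $(g-q)_+^2/q=(gw-1)_+^2/w$ with $w=1+Au$. This is convex and nondecreasing in $A$. Hence $M_B$ and $N$ are convex and nonincreasing on $[0,1/2]$. The same holds for $\lambda\mapsto\varphi(T^k)/(1+T)$, so each tangent to this function lies below $lb$ on $[0,1/2]$.

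**Upper Bounds at One Degree.** The function $F$ has elasticity
$$\zeta=\frac{(1-q)(g+q)}{g-q}$$
with $g=0.3052$. By the envelope theorem, $D_B$ has the same elasticity, with $g$ and $q$ evaluated at the peak. The peak is the solution of $p+g+q=1$ (Appendix B). As $A$ grows, $p$ and $g$ increase there and $q$ decreases.

Since $\zeta$ increases in $q$ and decreases in $g$, both $\ln F$ and $\ln D_B$ are concave in $\ln A$. A tangent at any point $A_*$, together with (6), therefore bounds $N(\lambda)$ or $M_B(\lambda)$ by
$$\frac{(g-q)^2}{q}\,A_*^{-\zeta}\,\eta^\eta(1-\eta)^{1-\eta},\qquad\text{provided }\eta=k\zeta<1.\tag{8}$$
For $N$ we specify $q$, and then $A_*=3(1-q)/(8q)$. For $M_B$ we specify $p$. Then (5) gives $g$ and $u$, and $q=1-p-g$, $A_*=(1-q)/(qu)$.

At $\lambda=0$ we instead use $H_B\le Aug^2$. By (5), $ug^2$ is largest where $p+g=1$. Table 2 shows that there $p>0.685$, $g<0.315$ and $u<2.531$. So $M_{0.031}(0)<0.2512$.

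**Lower Bounds between Degrees.** For each interval between consecutive rows of Table 1, take the $T$ in the earlier row and the tangent to $\varphi(T^{1-2\lambda})/(1+T)$ at the interval's midpoint. The entry $t$ is a lower bound, at that row's $\lambda$, for the tangents of the adjacent intervals.

| $\lambda$ | $T$ | $t$ | $p$ | $M_B\le$ | $q$ | $N\le$ |
|---|---|---|---|---|---|---|
| 0 | 200 | .24374 | | .25120 | | |
| .02 | 58 | .19405 | .6833 | .19961 | | |
| .06 | 33 | .13649 | .678 | .14374 | | |
| .10 | 26 | .09889 | .672 | .10699 | | |
| .13 | 23 | .07792 | .667 | .08624 | .043 | .08605 |
| .15† | 21 | .06625 | .663 | .07417 | .052 | .07437 |
| .17† | 19 | .05586 | .660 | .06414 | .061 | .06416 |
| .19† | 18 | .04686 | .656 | .05533 | .071 | .05517 |
| .21† | 17 | .03903 | .6525 | .04759 | .082 | .04724 |
| .23† | 16 | .03224 | .6485 | .04076 | .093 | .04024 |
| .25† | 15 | .02636 | .645 | .03475 | .104 | .03405 |
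| .27† | 14 | .02118 | .6405 | .02943 | .116 | .02858 |
| .30 | 13 | .01466 | .634 | .02290 | .135 | .02158 |
| .35 | 11 | .00694 | .624 | .01416 | | |
| .42 | | .00129 | .610 | .00653 | | |

*Table 1. Rows marked † use $B=0.03114$. The others use $B=0.031$, and so also bound $M_{0.03114}$.*

*Proof of Lemma 6.* In the marked rows, $M_B-t<0.0086$. In the other rows, $M_B-t<0.00845$. Wherever $N$ is listed, $N-t<0.00845$. A convex function minus a line is maximized at an endpoint, so the bounds extend across the intervals. For $\lambda\ge0.42$, monotonicity gives $M_{0.031}<0.00845$.

This leaves the case $A\le2.24$ of part 2, with $\tau=1/k\in[1,2.5]$. The tangent at $p=0.634$ has $A_*=2.241\ldots$ and $\zeta=2.226\ldots$. It gives $D_{0.031}(A)\le0.196(A/2.24)^{2.22}$ for $A\le2.24$. On this range $A^{2.22}/(1+A^\tau)$ is increasing, because $\tau A^\tau/(1+A^\tau)<2.21$. Hence
$$\mu D_{0.031}(A)-lb(\lambda)\le\psi(\tau):=\frac{0.196}{1+2.24^\tau}-\frac{\varphi(3.25)}{1+3.25^\tau}.$$
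We have
$$\psi'(\tau)=\frac{\varphi(3.25)\ln3.25}{4\cosh^2(\frac\tau2\ln3.25)}-\frac{0.196\ln2.24}{4\cosh^2(\frac\tau2\ln2.24)}.$$
The ratio of the first term to the second decreases in $\tau$. At $\tau=2.5$ the terms are $0.0166\ldots$ and $0.0163\ldots$. So $\psi$ increases on $[1,2.5]$, and $\psi(2.5)<0.0082$. ∎

## 7 Conclusion

For two experts and square loss, not knowing the degree of base rate neglect costs exactly $\rho\approx0.0085$. The cost comes from a single ambiguity: the same reports can be made by alarmed Bayesian experts or by experts who underweight a small prior. Guarding the product forecast against the first reading is optimal.

We do not have a closed form for the supremum (1). We also do not know whether two structures determine the overall regret for more experts or for other losses.

## Appendix A: Proofs of Lemmas 1 and 3

Fix $\lambda$ and $u$, and abbreviate $lb=lb(\lambda)$. For a prior $\mu$ with posterior $p$, let $I_\mu$ be the closed interval centered at $p$ with radius $\sqrt{lb\cdot p/\mu}$ if $\mu\le1/2$, and with radius $\sqrt{lb\cdot(1-p)/(1-\mu)}$ otherwise.

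**Claim 3.** *If $\mu\le1/2<\mu'$, then $I_\mu$ meets $I_{\mu'}$. If $\lambda\le1/2$, then any two of the intervals meet.*

*Proof.* It suffices to bound $(p-p')^2$ by four times the product of the radii.

*Opposite sides.* Put $\tilde p=1-p'$, $T'=o(\mu')$, $Z=\sqrt{TT'}$ and $w=Z^k$. Then $(1-p)(1-\tilde p)=w^2p\tilde p$. So $p'-p=(w^2-1)p\tilde p$, and Cauchy–Schwarz gives $\sqrt{p\tilde p}\le1/(1+w)$. Therefore
$$\frac{(p'-p)^2}{\sqrt{p\tilde p}}\le4\varphi(w)\le4\,lb\,(1+Z)\le4\,lb\sqrt{(1+T)(1+T')},$$
as required.

*Same side, with $k\ge0$.* By symmetry assume $\mu\le\mu'\le1/2$. Now put $T'=1/o(\mu')$, $Z=\sqrt{T/T'}$, $w=Z^k\ge1$ and $y=o(p')=w^2o(p)$. Direct substitution gives
$$\frac{(p'-p)^2}{\sqrt{pp'}}=4\varphi(w)\,C,\qquad C=y\Big[\frac{(1+1/w)^2}{(1+y)(1+y/w^2)}\Big]^{3/2}.$$
If $y\ge1$, the bracket is at most $1/y$ by Cauchy–Schwarz, so $C\le1$. If $y\le1$, the bracket is largest at $w=1$, so $C\le8y/(1+y)^3\le32/27$.

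Since $(1+T)(1+T')\ge2(1+Z^2)$, it remains to show that
$$\tfrac{32}{27}\varphi(w)\le lb\sqrt{2(1+Z^2)}.$$
For $Z\ge4.6$, this follows from $\varphi(w)\le lb\,(1+Z)$. For $Z\le4.6$, it follows from $4\varphi(w)\le\varphi(w^2)\le lb\,(1+Z^2)$. ∎

**Proof of Lemma 1.** Here $\lambda=1$, so $A=o(\mu)$ and $p-x=p(1-x)(1-A)$. Only terms of (3) with $\mu<1/2$ can exceed $x$. For $u\le1$ none does, since Claim 2 gives $(p-x)^2\le\varphi(A)p\le vp/\mu$. In particular $G_B(1/2)=1/2$.

Next, for all $x$ and all $\mu\le1/2$,
$$p-G_B(x)\le\sqrt{Bp/\mu}.\tag{9}$$
For $x\le1/2$ this holds by definition. For $x>1/2$ we have $G_B=\min\{x,1-L_B(1/u)\}$, and we have just handled $x$. If the second entry is smaller, the maximizer for $L_B(1/u)$ has prior $\tilde\mu<1/2$. Claim 3 with $\mu'=1-\tilde\mu$ then gives (9).

To prove (4), use the AM–GM inequality $d-e\le4^4d^5/(5^5e^4)$ with $d=p-x>0$ and $e=\sqrt{Bp/\mu}$. Also $p^3\le\frac4{27}o(p)=\frac4{27}o(x)/A$. Together these give
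$$d-e\le\frac{4^4}{5^5}\cdot\frac4{27}\cdot\frac{A(1-A)^5}{(1+A)^2}\cdot\frac{x(1-x)^4}{B^2}.$$
The third factor peaks at $A=(\sqrt{65}-7)/8$, where it is below $0.0508$. This proves (4).

For $B\ge v$ the coefficient in (4) is below $1.22$, so $|G_B-x|<0.1$. Let $\mu\le1/2$. If $A\ge5/6$, then $|p-x|\le\frac14\ln\frac65$, and $|G_B-p|<0.146<\sqrt v$ everywhere.

If $A<5/6$, then $G_B>p$ requires $x<1/2$. Since $\sqrt x(1-x)^4<0.2081$, in that case
$$G_B-p\le(1.22-\tfrac16)\,x(1-x)^4<0.22\sqrt p<\sqrt{2.2\,vp}\le\sqrt{Bp/\mu}.$$
With (9), Claim 1 applies to $\ell\equiv B/\mu$. ∎

**Proof of Lemma 3.** Lemma 1 with $B=v$ handles $\lambda=1$. For $\lambda\le1/2$, the compact intervals $I_\mu$ meet pairwise, and each meets $[0,1]$. So they have a common point $G(x)\in[0,1]$. Set $G(0)=0$ and $G(1)=1$. The squared radius of $I_\mu$ has expectation $lb$ under every structure with prior $\mu$. Hence $R_\lambda(G)\le lb$. ∎

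## Appendix B: Proofs of Lemmas 2 and 5

**Proof of Lemma 2.** If $g>0$, a maximizer is interior. It satisfies
$$e^2=B\Big(p+\frac{up^2}{1-p}\Big),\qquad 2e=B\Big(1+\frac{up(2-p)}{(1-p)^2}\Big).$$
Eliminating $u$ gives $(2-p)e^2-2p(1-p)e=Bp$. Equivalently,
$$(p-g)\,w=B,\qquad w=p+g-2g/p.\tag{10}$$
Both factors are positive, increasing in $p$ and decreasing in $g$. So $p$ is a unique, smooth, increasing function of $g$. As $w<e$, we get $e^2>B$ and $\mu=Bp/e^2<p$.

Solving for $e$ and $u$ gives the first two formulas in (5). The envelope theorem gives $s=(e-Bp/e)/2=(1-p)(p+g)/2>0$. ∎

The guard takes every value in $(0,1-\sqrt B)$, so (5) parametrizes it over that range. For fixed $p$, both $g$ and $u$ decrease in $B$. Evaluating (5) at $B=0.031$ and $B=0.03115$ gives Table 2.

| $p$ | $g$ | $u$ |
|---|---|---|
| .59 | (.212, .213) | (4.69, 4.72) |
| .62 | (.241, .242) | (3.93, 3.96) |
| .677 | (.3037, .3040) | (2.67, 2.69) |
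| .67805 | (.3049, .3052) | (2.654, 2.6665) |
| .685 | (.313, .314) | (2.51, 2.531) |
| .75 | (.397, .398) | (1.44, 1.46) |

*Table 2. The guard curve for all $B\in[0.031,0.03115]$.*

Differentiating (10) gives
$$\frac{dg}{dp}=\frac{w+e(1+2g/p^2)}{w+e(2/p-1)}.$$
This is at least 1 when $g\ge p(1-p)$, which holds for $p\ge0.62$. On that range $e$ is nonincreasing in $p$, so $s=(e-Bp/e)/2$ is decreasing. Table 2 therefore gives $0.14<s<0.17$ for $p\in[0.62,0.75]$, and
$$p>0.677,\qquad 0.304<g<0.3052,\qquad s>0.158\qquad\text{at }u=8/3.\tag{11}$$
The lower bound on $g$ uses $g\ge0.3049-0.17\ln\frac{8/3}{2.654}$.

**Proof of Lemma 5.** Put $S=-\ln u$, so that $g_S=s$ and $q_S=q(1-q)$. Where $g>q$,
$$\partial_S\ln H_B=\frac{(p-q)(1-p-g-q)}{g-q}.$$
Elsewhere the continuous function $H_B$ is zero. The sum $p+g+q$ decreases in $u$. By Table 2 it exceeds 1 at $p=0.75$ and is below 1 at $p=0.59$. Let $u^*$ be the point where it equals 1. There $q<0.198<g$, so $u^*$ is the unique peak. If $A\le17$, then at $u=8/3$ the sum exceeds $0.677+0.304+0.021>1$. ∎

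## Appendix C: Proof of Lemma 4

Let $\mu\le1/2$ and $\kappa=2\lambda-1$, so that $A=T^{-\kappa}\le1$. Write $p$ for the posterior. If $A\ge7/8$, then $|G_B-p|<0.054+\frac14\ln\frac87<\sqrt\varepsilon$, and we are done.

Assume $A<7/8$. By Claim 1, it suffices to show $(G_B-p)^2/p\le(lb(\lambda)+\varepsilon)(1+T)$ for every $x$.

*Case 1: $G_B>p$.* Then $x<1/2$, and
$$G_B-p\le(0.65-\tfrac18)x(1-x)^4<0.11\sqrt p<\sqrt{2\varepsilon p}.$$

*Case 2: $x\ge1/2$.* Put $\delta=x-G_B\le0.65(1-x)x^4$. By Claim 2,
$$\frac{(p-G_B)^2}p=K+2\delta(1-x)(1-A)+\frac{\delta^2}p\le\varphi(A)+0.029(1-A)+0.006.$$
Since $0.029A+\varepsilon/A>0.031$, this is at most $\varphi(A)+\varepsilon(1+1/A)$. Finally, $\varphi(A)\le lb(\lambda)(1+T)$ and $1/A\le T$.

*Case 3: $x<1/2$ and $G_B\le p$.* We first show that
$$lb(\lambda)+\varepsilon\ge\kappa B.\tag{12}$$
For $0<a\le1$,
$$|a\varphi'(a)|=\frac{a(1-a)(a+3)}{4(1+a)^2}\le\frac19,$$
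because $a(3a-1)^2+28a^2-20a+4>0$. Use $T_0=2+\sqrt5$ in (2). As $\ln T_0/(9(1+T_0))<0.031$, we get $lb(\lambda)\ge v-(1-\kappa)B$. This is (12).

Now fix $x$ and put $g=G_B(x)\ge x$. For $t>0$, define $p_t$ by $o(p_t)=o(x)\exp t$, and let $\Phi(t)=(p_t-g)_+^2/p_t$. By (9),
$$\Phi(t)/t\le B\,J(t),\qquad J(t)=(1+\exp t)/t.$$
The function $J$ increases for $t\ge1.3$.

We claim that $\Phi(t)/t$ is nondecreasing for $t\le1.3$. Where $\Phi>0$, this means $t(1-p_t)(p_t+g)\ge p_t-g$. It suffices to check $g=x$, where the inequality reads $1+p_t/x\ge(\exp t-1)/t$. For $t\le1$, the left side is at least $2$ and the right side is below $1.72$. For $1\le t\le1.3$, the left side exceeds $2.4$ and the right side is below $2.1$.

These facts give $\Phi(\alpha)/\alpha\le BJ(t)$ whenever $0<\alpha\le t$. Take $t=\ln T$ and $\alpha=\kappa t$. Then $(p-g)^2/p=\Phi(\alpha)\le\kappa B(1+T)$, and (12) finishes the proof. ∎

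## Appendix D: Proof of Lemma 7

The tangent is nondecreasing because $u_1\le u^*$. Put $m=q(1-q)$ and $S=-\ln u$.

**The Tangent Dominates $H_B$.** Consider the arc $0.62\le p\le0.75$. It contains $[8/3,u^*]$, because $p+g+q<1$ at $p=0.62$. On this arc,
$$g>0.24,\qquad q<0.24,\qquad 0.14<s<0.17,\qquad s_S\le0.$$
Differentiation gives
$$\tfrac12\,q\,u^2H_B''(u)=(s-m)^2+(g-q)\big(s_S-(1-2q)s\big).$$
We bound $|s-m|$ in two ways.

- Since $q\le2s\le1-q$, we have $|s-m|\le(1-2q)s$.
- We also have $|s-m|\le g-q$. Indeed, $s+q^2\le g$ gives $s-m\le g-q$. If $u\ge8/3$, then $q<0.15$ and $m<s$. If $u\le8/3$, then $m-s<0.05<g-q$ by (11).

Multiplying these bounds shows that $H_B$ is concave on the arc, so $\ell\ge H_B$ there. Beyond $u^*$ the inequality follows from monotonicity.

The remaining points have $u\ge1$ and $p\ge0.75$. At $p=0.75$ we have $g<0.4<x$, and from there on $g_S<0.17<x(1-x)=x_S$. So $g<x$ and $H_B\le K$ at these points. They are covered by the next step.

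**The Tangent Dominates $K$ and $0.007$.** Let $\ell_0$ be the tangent at $8/3$. By concavity, $\ell\ge\ell_0$ on $[0,8/3]$. For $0\le t\le1$,
$$\ell_0\big(\tfrac83(1-t)\big)=\frac{(g-q)^2\big(1-t(1-q)\big)+2t(g-q)(s-m)}q,\qquad q=\frac3{3+8A}.$$
This increases in $g$ and $s$, so by (11) we may substitute $g=0.304$ and $s=0.158$. Taking $t=1$ and $t=5/8$ gives
$$\ell(0)\ge0.256A+0.264-(1-q)^2,$$
$$\ell(1)\ge\varphi(A)+0.0025A+0.0969-c(A),\qquad c(A)=\frac{25A^2}{(3+8A)^2(1+A)}.$$

The difference $(1-q)^2-\big(\frac A{1+A}\big)^2$ decreases for $A\ge2$, because $y^2(1-y)$ decreases for $y\ge2/3$. It is below $0.258$ at $A=2.2$. Hence
$$\ell(0)\ge\frac A4-\Big(\frac A{1+A}\Big)^2=\varphi(A)\frac A{A+1}>0.007.$$

Next, $c$ decreases for $A\ge2$. The quantity $\bar K-\varphi(A)=(A-1)^2/(4(A+1)^3)$ increases up to its maximum $1/54$ at $A=5$. Therefore
$$c(A)+\bar K-\varphi(A)<\begin{cases}0.08911+0.01312,&2.2\le A\le2.5,\\ 0.08440+0.01852,&A\ge2.5.\end{cases}$$
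In both cases this is below $0.0025A+0.0969$, so $\ell(1)\ge\bar K$.

It follows that $\ell\ge\bar K$ on $[1,\infty)$. Comparing endpoints also gives $\ell(u)\ge\varphi(A)(A+u)/(A+1)$ on $[0,1]$. Claim 2 now yields $\ell\ge K$ everywhere. ∎
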